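# Approximation Schemes for Competitive Facility Location with Non-concave Market Expansion in the Plane and on Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximum capture problem with market expansion of Le, Mai, Duong and Ha (2024). A firm opens $C$ of $m$ candidate sites, customers choose by a logit rule, and total demand grows with their expected utility. When this growth is S-shaped, the objective is not submodular, and near-optimal solutions have so far required mixed-integer programming. We show that geography can take the place of concavity. Suppose that customers and sites lie in the Euclidean plane, or in an undirected network excluding a fixed minor, and that utilities decrease with distance in any customer-specific way. For objectives of bounded elasticity, which include all concave and all logistic expansion functions, we give two randomized $(1-\epsilon)$-approximation algorithms. The first runs in quasi-polynomial time for every budget. The second runs in polynomial time when $C$ is at least a fixed fraction of $m$. The first also handles arbitrary non-decreasing expansion functions, provided its solution is evaluated with the firm's utilities raised by $\epsilon$. In three dimensions and on general networks, by contrast, the problem is APX-hard already for $C=m/2$.

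## 1 Introduction

New facilities do more than take customers from competitors: they can also create demand. A single charging station convinces few drivers to buy an electric car, while a dense local network may convince many. Le et al. (2024) added this effect to the logit maximum capture problem. In their model, the ME-MCP, the demand of a zone is an increasing function $g$ of its expected utility. They argue that a realistic $g$ is S-shaped, and they approximate the resulting problem by a mixed-integer linear program (MILP).

Their work leaves open whether near-optimal solutions can be found without exponential search. The obstacle is complementarity. A zone may respond only once a critical mass of facilities is open, and different zones may require anything from one facility to all $C$. Greedy steps and small exchanges cannot detect such gains. Indeed, the model contains the Densest $k$-Subgraph problem.

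We show that this obstacle can be overcome when utilities come from distances on a map. Our **key contributions** are the following.

- **A scheme for every budget:** Assume that utilities decrease with distance in the plane or in a minor-free network. For every concave or logistic $g$, and more generally under bounded elasticity, we compute a $(1-\epsilon)$-approximation in quasi-polynomial time. The critical mass may be arbitrarily large. For arbitrary non-decreasing $g$, the guarantee holds up to an $\epsilon$-shift of utilities (Theorem 1, Corollary 1).
- **Polynomial time for proportional budgets:** Under the same spatial and elasticity assumptions, we obtain a polynomial-time approximation scheme (PTAS) when $C\ge m/\rho$ for a fixed $\rho$. It rounds one linear program of polynomial size (Theorem 2, Corollary 2).
- **Limits:** Neither result extends to $\mathbb R^3$ or to general networks, under standard complexity assumptions. For steep logistic functions, the Exponential Time Hypothesis (ETH) rules out any constant factor in polynomial time there (Theorem 3).

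**Paper Outline:** Section 2 reviews related work, and Section 3 states the model. Section 4 develops the geometric tools. Sections 5 and 6 present the two schemes, Section 7 gives the lower bounds, and Section 8 concludes. All proofs are in the appendices.

**Notation:** We write $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$. For a vector $a$ and a set $S$, we let $a(S)=\sum_{i\in S}a_i$, and $\mathbf 1_S$ is the indicator vector of $S$. Logarithms are natural, $m\ge2$, and $\epsilon\in(0,1]$ is rational.

## 2 Literature Review

The logit maximum capture problem goes back to Benati and Hansen (2002). Leading exact methods exploit its concavity (Ljubić and Moreno, 2018; Mai and Lodi, 2020). The best published approximation ratio that we know of is $1-1/e$, which follows from submodularity (Dam et al., 2022). He et al. (2026) obtain the same ratio for planar distance-decay models with concave saturation. Concave market expansion was studied under gravity models by Aboolian et al. (2007), and Le et al. (2024) treat logit choice with non-concave expansion. Threshold demand, the extreme non-concave case, is known as cooperative covering (Berman et al., 2010). We are not aware of an earlier approximation scheme for these non-concave models.

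Planar structure is known to help when one facility suffices to serve a customer. There are PTASs for geometric maximum coverage (Chaplick et al., 2018), $k$-median (Cohen-Addad et al., 2016) and uncapacitated facility location (Cohen-Addad et al., 2019). Bhore et al. (2026) describe the current state of geometric coverage. In our problem, a customer responds to a sum over arbitrarily many facilities, near and far, with possibly increasing returns.

Our methods draw on several earlier ideas. Recursion over guessed separators follows Adamaszek and Wiese (2013) and Mustafa et al. (2015). The work closest to our Lemma 4 is that of Bonnet and Chang (2026), who derive a quasi-polynomial scheme for independent sets from a separator theorem alone. Our proof of that lemma uses multiplicative weights (Arora et al., 2012). The polynomial scheme combines exhaustive sampling (Arora et al., 1999), randomized Kaczmarz projections (Strohmer and Vershynin, 2009), and top-down rounding of a lifted linear program (Gupta et al., 2013).

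## 3 Problem Formulation

There are $m$ sites, $N$ customer zones and a budget $1\le C\le m$. Site $i$ has utility $v_{ni}$ and attraction $V_{ni}=e^{v_{ni}}$ for zone $n$; we also allow $V_{ni}=0$. The competitor has total attraction $U_n>0$. With $V_n(S)=\sum_{i\in S}V_{ni}$, the problem is

$$
\max_{|S|\le C}\ F(S)=\sum_{n}\left[q_n\,g_n\big(\log(U_n+V_n(S))\big)\frac{V_n(S)}{U_n+V_n(S)}+\alpha_n\log(U_n+V_n(S))\right].\tag{ME-MCP}
$$

Here $q_n,\alpha_n\ge0$, and $g_n$ is non-negative and non-decreasing on $[\log U_n,\infty)$. We approximate the gain from entering the market,

$$
f(S)=F(S)-F(\emptyset)=\sum_n\psi_n(V_n(S)),\qquad
\psi_n(x)=q_n\,g_n(\log(U_n+x))\frac{x}{U_n+x}+\alpha_n\log\Big(1+\frac{x}{U_n}\Big).
$$

Let $\mathrm{OPT}=\max_{|S|\le C}f(S)$. A ratio for $f$ implies the same ratio for $F$ whenever $F(\emptyset)\ge0$.

Our algorithms use only that each $\psi_n$ is non-decreasing with $\psi_n(0)=0$. The data are rational, and the $\psi_n$ are accessed through an evaluation oracle. Running times are expected times, and we omit factors polynomial in the input length.

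**Definition 1.** An instance is *spatial* if both of the following hold.

1. Zones and sites are points of the Euclidean plane, or vertices of an undirected $K_h$-minor-free graph with non-negative edge lengths, where $h\ge5$ is a constant. We write $d$ for the distance.
2. There are given site constants $b_i$ such that, for each zone $n$, $V_{ni}$ is a non-increasing function of $d(n,i)+b_i$.

Planar networks are covered by $h=5$. The definition includes the usual specification $v_{ni}=-\theta d(n,i)$ for every $\theta\ge0$, finite mixtures over $\theta$, and gravity decay.

**Definition 2.** An instance has *elasticity at most* $p\ge1$ if $\psi_n(\lambda x)\ge\lambda^p\psi_n(x)$ for all $n$, $x\ge0$ and $\lambda\in[0,1]$.

**Proposition 1.** *If every $g_n$ is concave, the elasticity is at most $2$. If every $\log g_n$ is $a$-Lipschitz, as for the logistic function $1/(1+e^{-a(t-t_0)})$, the elasticity is at most $a+1$.*

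Concavity of $g$ alone does not imply submodularity. For $g(t)=1-e^{-t}$, $q_n=U_n=1$ and $\alpha_n=0$, we get $\psi_n(x)=(x/(1+x))^2$, so $\psi_n(1/2)>2\psi_n(1/4)$. (The concavity proof of Le et al. uses $g'(0)\le g(0)$, while their Theorem 1 states the reverse inequality.) Our results are therefore relevant even for the standard concave expansion functions.

To treat functions of unbounded elasticity, we define

$$f_\lambda(S)=\sum_n\psi_n(\lambda V_n(S)).$$

This is the gain when the firm's utilities are raised by $\log\lambda$. Both algorithms end by *trimming* their solution: if $|S|>C$, they keep a uniformly random $C$-subset.

**Lemma 1.** *If $S'$ is obtained by trimming $S$, then for all $\lambda>0$ and $\eta\in(0,1)$,*
$$\mathbb E f_{\lambda/(1-\eta)}(S')\ge\Big(1-\frac{(|S|-C)_+}{\eta C}\Big)_+f_\lambda(S).$$

## 4 Separating Zones and Sites

In Sections 4–6 the instance is spatial. Zone $n$ ranks the sites by increasing $d(n,i)+b_i$, breaking ties by index. We write $j\preceq_n i$ if $j=i$ or $j$ comes before $i$. A *prefix* of zone $n$ is a set $\{j:j\preceq_n i\}$. Since attractions do not increase along the ranking, their consecutive differences $\Delta_{nB}$ are non-negative, and

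$$V_n(S)=\sum_{B\text{ prefix of }n}\Delta_{nB}\,|S\cap B|.\tag{1}$$

### 4.1 Routes and Conflicts

We work in a $K_h$-minor-free *host graph*. For a network, this is the network itself, with shortest paths made unique by an infinitesimal perturbation of the lengths. For the plane, it is the planar arrangement of all zone–site segments. In both cases we attach a private leaf for each site at its location.

Let $\Omega$ consist of the sites $i$ and the *links* $(n,i)$. The *route* of a site is its leaf. The route of a link $(n,i)$ is the shortest path or segment from $n$ to $i$, extended to the leaf of $i$. Any two routes are disjoint or intersect in a path.

Two objects $x,y\in\Omega$ *conflict*, written $x\sim y$, if their routes meet. In particular $x\sim x$. For weights $\pi:\Omega\to\mathbb R_+$, put

$$\chi(\pi)=\sum_{(x,y):\,x\sim y}\pi(x)\pi(y),\qquad \deg(j)=\sum_n\pi(n,j).$$

**Lemma 2.** *If $(n,i)\sim(n',j)$, then $j\preceq_n i$ or $i\preceq_{n'}j$. Consequently,*
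$$\chi(\pi)\le\sum_i\pi(i)\big(\pi(i)+2\deg(i)\big)+2\sum_{n,i}\pi(n,i)\sum_{j\preceq_n i}\deg(j).$$

Thus links to highly ranked sites have few conflicts, as long as no site has large degree.

### 4.2 Separations

A *separation* is a partition $(A_1,Z,A_2)$ of $\Omega$ with no conflict between $A_1$ and $A_2$. It induces partitions $(I_1,I_2)$ of the sites and $(J_1,J_2)$ of the zones: a site or zone goes to side 1 if some object involving it lies in $A_1$, and to side 2 otherwise. All objects involving the same site or zone conflict with each other. Hence, for $a=1,2$,

$$I_a\subseteq A_a\cup Z,\qquad\text{and}\qquad n\in J_a,\ i\notin I_a\ \Longrightarrow\ (n,i)\in Z.\tag{2}$$

**Lemma 3.** *There is an integer $c=c(h)\ge1$ such that, given rational weights $\pi$, one can find in polynomial time a separation with $\pi(Z)\le c\sqrt{\chi(\pi)}$ and $\pi(A_1),\pi(A_2)\le\frac23\pi(\Omega)$.*

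The existence of such a separation is a case of the separator theorem of Lee (2017), whose proof had a gap and which was reproved by Davies et al. (2026). We need an algorithm with no logarithmic loss, so Appendix B gives a direct proof for our routes.

The first scheme must separate weights defined by an unknown optimal solution. The next lemma makes this possible.

**Lemma 4.** *Let $\gamma\in(0,1)$ be rational and $\beta=\gamma^2/(4c^2)$. In time $\exp(O(\beta^{-2}\log^2|\Omega|))$ one can compute a list of separations with the following property. For every probability distribution $\pi^*$ on $\Omega$ with $\chi(\pi^*)\le\beta^2$, some listed separation satisfies*
$$\pi^*(Z)\le2\gamma,\qquad \pi^*(A_a\cup Z)\le\tfrac23+2\gamma\quad(a=1,2).$$

## 5 A Quasi-polynomial Scheme for General Budgets

We split the zones and the budget recursively. A zone stays on the same side as most of the attraction of its nearest open facilities. It may be separated from the more distant ones, but those are numerous enough to be counted from a small sample. Facilities that matter to many zones are given to both sides.

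Set $\eta=\epsilon/6$ and

$$L=\lceil10\log C\rceil+1,\quad\gamma=\frac{\eta^2}{20L},\quad\beta=\frac{\gamma^2}{4c^2},\quad\delta=\gamma\beta^2,\quad k_0=\frac2{\beta^2},\quad\nu=\frac{\eta\delta}{7L},\quad M=\Big\lceil\frac{\log(4(L+1)Nm)}{\nu^2}\Big\rceil.$$

**Definition 3.** A *plan* is a binary tree in which each node $v$ has an integer budget $k_v\ge0$, a set $\mathcal N_v$ of zones, a family $\mathcal R_v$ of sets of sites, and a *sketch* $s_v\in\mathbb R^m_+$. These obey the following rules.

1. The root has budget at most $C$, all the zones, and the family of all prefixes of all zones.
2. If $k_v\le k_0$, then $v$ is a leaf, and $s_v$ is the indicator of a set of $k_v$ sites. Otherwise $s_v$ is $k_v/M$ times the multiplicity vector of a multiset of $M$ sites.
3. An internal node $v$ chooses a separation from the list of Lemma 4. Its child $v_a$ receives the zones $\mathcal N_v\cap J_a$. The family $\mathcal R_{v_a}$ consists of all prefixes and all sets $R\cap I_a$ with $R\in\mathcal R_v$.
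4. At an internal node, $k_{v_1},k_{v_2}\le0.9k_v$, $\ k_{v_1}+k_{v_2}\le(1+\gamma)k_v$, and
$$s_v(R)\le s_{v_1}(R\cap I_1)+s_{v_2}(R\cap I_2)+3\nu k_v\qquad\forall R\in\mathcal R_v.\tag{3}$$

A plan *opens* the union of the sets at its leaves. Let $e_v=6L\nu k_v$ at internal nodes and $e_v=0$ at leaves. The *certified attraction* of zone $n$ is

$$\widehat V_n=\sum_{B\text{ prefix of }n}\Delta_{nB}\max_{v:\,n\in\mathcal N_v}\big(s_v(B)-e_v\big).$$

The *score* of the plan is $\sum_n\psi_n\big(\widehat V_n/(1-\eta)^2\big)$.

**Lemma 5.** *(i) Every plan opens a set $S$ with $|S|\le(1+\eta^2)C$ and $V_n(S)\ge\widehat V_n$ for all $n$. (ii) Some plan has score at least $(1-\eta)\mathrm{OPT}$.*

The score of a zone depends only on the data along one root-to-leaf path. This leads to the following procedure.

> **[Recursive Sketching]**
>
> **Step 1:** Enumerate the budget and the sketch of the root.
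>
> **Step 2:** At an internal node, enumerate all admissible choices of the separation and of the children's budgets and sketches. For each choice, optimize the two subtrees independently.
>
> **Step 3:** Take a plan of maximum score, and trim the set that it opens.

**Theorem 1.** *For every spatial instance, with arbitrary non-decreasing expansion functions and any budget, Recursive Sketching runs in time $\exp(\mathrm{poly}(\log(mN),1/\epsilon))$ and returns a random set $S$ with $|S|\le C$ and*
$$\mathbb E f_{1+\epsilon}(S)\ge(1-\epsilon)\,\mathrm{OPT}.$$

**Corollary 1.** *For spatial instances of elasticity at most $p$, a feasible $S$ with $\mathbb Ef(S)\ge(1-\epsilon)\mathrm{OPT}$ can be found in time $\exp(\mathrm{poly}(\log(mN),p/\epsilon))$.*

Theorem 1 also applies when the $\psi_n$ are step functions. For spatial cooperative covering, it covers a $1-\epsilon$ fraction of the optimal demand in expectation, with each threshold relaxed by a factor $1+\epsilon$.

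## 6 A Polynomial Scheme for Proportional Budgets

Now suppose that $C\ge m/\rho$. For polynomial time, we can afford to guess only $O(\log m)$ bits along an entire root-to-leaf path. We therefore build a single tree in advance. We then guess the approximate share of open sites in a few randomly chosen sets, predict all other counts from these guesses, and let a linear program enforce the predictions.

We may assume $f([m])>0$, and we scale $f$ so that $f([m])=m$. In this section,

$$\eta=\frac1{\lceil20\rho/\epsilon\rceil},\quad\Lambda=\frac4{\eta^5}+1,\quad\zeta=\frac{\eta^2}{\Lambda},\quad t=\frac1{\zeta^2},\quad L=\lceil9\log m\rceil+1,\quad\Gamma=(31c)^2\,tL,\quad D=\frac{10t\Gamma\Lambda}{\zeta^3}.$$

The numbers $1/\zeta$, $t$, $\Gamma$ and $D$ are integers, and $D=\mathrm{poly}(\rho/\epsilon)\log m$.

### 6.1 Reduction to a Lipschitz Objective

Discard the zones with $V_n([m])=0$. For each other zone, let $\tau_0=0$, let $\tau_1$ be its least positive attraction, and put $\tau_{s+1}=\min\{(1+\eta)\tau_s,V_n([m])\}$ until $V_n([m])$ is reached. Each pair $r=(n,s)$ with $s\ge1$ is a *request*, with

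$$w_r=\psi_n(\tau_s)-\psi_n(\tau_{s-1}),\qquad a_{ri}=\min\{1,(1+\eta)V_{ni}/\tau_s\}.$$

Note that $\sum_rw_r=m$. Let $\phi$ equal $0$ on $(-\infty,1-\eta]$, equal $1$ on $[1,\infty)$, and be linear in between.

Call $r$ *ordinary* if $a_r([m])\le4/\eta^3$. Let $S_1$ be the set of sites with $\sum_{r\text{ ordinary}}w_ra_{ri}>4/\eta^5$. By Markov's inequality, $|S_1|\le\eta^2m$. We open these sites, put $X=[m]\setminus S_1$, and define for $S\subseteq X$

$$\Phi(S)=\sum_{r\text{ ordinary}}w_r\,\phi\big(a_r(S_1)+a_r(S)\big)-\frac{m}{\eta C}(|S|-C)_+.$$

To *complete* $S$, we add $S_1$, add every site independently with probability $\eta^2$, and trim.

**Lemma 6.** *The completion $S'$ of any $S\subseteq X$ satisfies $\mathbb Ef_{1+\epsilon}(S')\ge\mathrm{OPT}-3\rho\eta m-(\max\Phi-\Phi(S))$.*

As in (1), write the restriction of $a_r$ to $X$ as $\sum_Bc_{rB}\mathbf 1_B$, where $c_{rB}\ge0$ and $B$ ranges over the nonempty prefixes of the zone's ranking of $X$. For an ordinary $r$, we call $b=(r,B)$ a *layer* of that zone, with set $B_b=B$ and weight $\omega_b=w_rc_{rB}$. For the budget term, we give one arbitrary zone a further layer with set $X$ and weight $1$. Then

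$$\sum_{b:\,i\in B_b}\omega_b\le\Lambda\quad\forall i\in X,\qquad\text{hence}\qquad\sum_b\omega_b|B_b|\le\Lambda m.\tag{4}$$

The objective is a function $\Phi[z]$ of the counts $z_b=|S\cap B_b|$, and the same formula defines it for all real $z$. It is a sum of terms that each involve the layers of a single zone, and

$$|\Phi[z]-\Phi[z']|\le\frac\rho\eta\sum_b\omega_b|z_b-z'_b|.\tag{5}$$

### 6.2 A Fixed Decomposition

For a tree with leaf set $X$, let $X_v$ be the set of leaves below node $v$.

**Lemma 7.** *In polynomial time one can build a binary tree with leaf set $X$, and assign a root-to-leaf path to each zone, such that:*

1. *Every child $v'$ of a node $v$ has $|X_{v'}|\le\frac89|X_v|$.*
2. *Let $v(b)$ be the first node with $|X_v|<\Gamma|B_b|$ on the path of the zone of layer $b$, and let $B'_b=B_b\cap X_{v(b)}$. Then $\sum_b\omega_b|B_b\setminus B'_b|\le\eta^2m$.*

We subdivide each nonempty $B'_b$ as follows. List its elements in the left-to-right order of the leaves. Mark the first element and every $\lceil|B'_b|/t\rceil$-th one after it. There are at most $t$ marks, and every run of unmarked elements is shorter than $|B'_b|/t$. The *skeleton* of $b$ is the union of the paths from $v(b)$ to the marked leaves.

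- For a skeleton node $u$, the *piece* at $u$ consists of the sites of $B'_b$ whose deepest ancestor in the skeleton is $u$. A leaf counts as its own ancestor. The *home* of this piece is $u$.
- Assigning each skeleton node to the leftmost marked leaf below it splits the skeleton into at most $t$ descending paths. A *group* is the union of the pieces on one such path. Its home is $v(b)$.

The nonempty pieces and groups of all layers are the *tests*. They are regarded as distinct even when equal as sets. A test $T$ of layer $b$ has weight $\omega_T=\omega_b$. Node sizes along a descending path sum to at most nine times the first size, so (4) gives

$$\sum_{T\ni i}\omega_T\le2\Lambda\quad\forall i\in X,\qquad\sum_T\omega_T|X_{\mathrm{home}(T)}|\le10t\Gamma\Lambda m.\tag{6}$$

### 6.3 Predicting Counts from Few Labels

Scan the tests in a fixed order of non-decreasing depth of their homes. A test is *blocked* if $D$ tests have already been selected with homes on the path from the root to its home, inclusive. An unblocked test $T$ is *selected* with probability $\min\{1,\omega_T/\zeta^2\}$. Thus every root-to-leaf path carries at most $D$ selected tests.

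A *labeling* assigns a value $\ell_T\in\{0,\zeta,2\zeta,\dots,1\}$ to each selected test. It determines predictions as follows. Start with $y=0\in\mathbb R^X$ and scan the tests in the same order. At a selected test $T$, add a common constant to the coordinates in $T$ so that their average becomes $\ell_T$. The *prediction* $\hat x_T$ is the value of $y(T)$ just after $T$ is scanned, or $0$ if $T$ is blocked.

An earlier test that intersects $T$ has its home on the path from the root to the home of $T$. By induction, $\hat x_T$ depends only on the labels on that path.

**Lemma 8.** *Fix $O\subseteq X$, and label each selected test $T$ by a grid value nearest to $|O\cap T|/|T|$. Then, over the random selection,*
$$\mathbb E\sum_T\omega_T\big|\hat x_T-|O\cap T|\big|\le7\eta^2m.$$

### 6.4 The Linear Program

The *state* $\sigma_v$ of a node lists the labels of the selected tests with homes on the path from the root to $v$. For a leaf $i$, it also contains a bit $x_i$. A node has at most $2(1+1/\zeta)^D=m^{\mathrm{poly}(\rho/\epsilon)}$ states.

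The variables are probability distributions $\mu_v$ on the states of each node. We require the distribution of each child to have that of its parent as a marginal. A feasible $\mu$ is *rounded* from the root downward, by drawing the states of the two children independently, conditionally on the state of their parent. Then $\sigma_v$ has law $\mu_v$, and we obtain the set $S=\{i:x_i=1\}$.

In the next formulas, $Q$ ranges over the groups and $P$ over the pieces of layer $b$:

$$\hat z_b=\sum_Q\hat x_Q,\qquad\bar x_P=\mathbb E\big[|S\cap P|\ \big|\ \sigma_{\mathrm{home}(P)}\big],\qquad\mathrm{pen}_b=\sum_Q\Big|\hat x_Q-\sum_{P\subseteq Q}\hat x_P\Big|+\sum_P|\hat x_P-\bar x_P|.$$

We solve

$$\max_\mu\ \mathbb E\Big[\Phi[\hat z]-\frac\rho\eta\sum_b\omega_b\,\mathrm{pen}_b\Big].\tag{LP}$$

This is a linear program. Each term of $\Phi[\hat z]$, and each term of the first sum in $\mathrm{pen}_b$, depends on the state of one leaf, so its expectation is linear in $\mu$. For a piece with home $u$,

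$$\mathbb E|\hat x_P-\bar x_P|=\sum_\sigma\Big|\mu_u(\sigma)\,\hat x_P(\sigma)-\sum_{i\in P}\mu_i(\sigma_u=\sigma,\ x_i=1)\Big|.$$

This is a sum of absolute values of linear forms, and it enters the objective with a negative sign.

> **[Predict and Round]**
>
> **Step 1:** Build the layers, the tree and the tests, and select tests at random.
>
> **Step 2:** Solve (LP) and round its solution to a set $S$.
>
> **Step 3:** Return the completion of $S$.

**Theorem 2.** *For every spatial instance with non-decreasing expansion functions and $C\ge m/\rho$, Predict and Round runs in time $m^{\mathrm{poly}(\rho/\epsilon)}$ and returns a random set $S$ with $|S|\le C$ and*
$$\mathbb Ef_{1+\epsilon}(S)\ge\mathrm{OPT}-\epsilon f([m]).$$

**Corollary 2.** *Fix $h$, $p$, $\rho$ and $\epsilon$. For spatial instances with elasticity at most $p$ and $C\ge m/\rho$, a feasible $S$ with $\mathbb Ef(S)\ge(1-\epsilon)\mathrm{OPT}$ can be found in polynomial time.*

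## 7 Hardness beyond the Plane

Distance decay alone is not enough for the results above.

**Theorem 3.** *Consider instances in $\mathbb R^3$, or on general networks, with $q_n=U_n=1$, $\alpha_n=0$, utilities $v_{ni}=v_n^0-\theta d(n,i)$, and a common expansion function $g$.*

1. *There is a constant $\epsilon_0>0$ such that, for every fixed concave or logistic $g:[0,\infty)\to[0,1]$ with limit $1$, it is NP-hard to find a $(1-\epsilon_0)$-approximation, even when $C=m/2$.*
2. *Under ETH, there is a constant $c_0$ such that no polynomial-time algorithm achieves the ratio $m^{-1/(\log\log m)^{c_0}}$ for logistic functions of slope $O(\log m)$.*

For spatial instances, Corollary 1 still runs in quasi-polynomial time at the slopes used in part 2.

## 8 Conclusion

Non-concave market expansion makes competitive facility location hard to approximate in general. With distance-based utilities in the plane or on a minor-free network, and with bounded elasticity, it admits a quasi-polynomial approximation scheme for every budget and a PTAS for proportional budgets.

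We have not obtained polynomial time for all budgets, and this is the main remaining question. Our results also concern a cardinality constraint only. Finally, the exponents are large, so the schemes establish what is possible in principle, and we report no experiments.

# Appendix

## A Missing Proofs

### A.1 Proof of Proposition 1

A non-negative concave function $u$ on $\mathbb R_+$ satisfies $u(\lambda x)\ge\lambda u(x)$. This applies to $x/(U_n+x)$ and to $\log(1+x/U_n)$. If $g_n$ is concave, it also applies to $g_n(\log(U_n+x))$.

Replacing $x$ by $\lambda x$ lowers $\log(U_n+x)$ by at most $\log(1/\lambda)$. So if $\log g_n$ is $a$-Lipschitz, the factor $g_n$ is multiplied by at least $\lambda^a$. Multiplying these bounds gives both claims. ∎

### A.2 Proof of Lemma 1

Each site is removed with probability at most $(|S|-C)_+/C$. By Markov's inequality, a zone loses more than an $\eta$ fraction of its attraction with probability at most $(|S|-C)_+/(\eta C)$. Otherwise $\psi_n(\lambda V_n(S')/(1-\eta))\ge\psi_n(\lambda V_n(S))$. ∎

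### A.3 Proof of Lemma 2

Exchanging the ends of the two routes at a common point gives

$$d(n,j)+d(n',i)\le d(n,i)+d(n',j).$$

Suppose that $n$ ranks $i$ strictly before $j$, and that $n'$ ranks $j$ strictly before $i$. Then $d(n,i)+b_i\le d(n,j)+b_j$ and $d(n',j)+b_j\le d(n',i)+b_i$. By the displayed inequality, both are equalities. The tie-breaking rule now gives $i<j$ and $j<i$, a contradiction.

This bounds the link–link conflicts by the second sum. A site conflicts only with itself and its own links, which gives the first sum. ∎

### A.4 Proof of Lemma 4

Let $\Omega_x=\{y:y\sim x\}$. We build a search tree of distributions $\pi$, with the uniform distribution at the root. At each node, apply Lemma 3 to $\pi$ and add the resulting separation to the list. Put $H=\{x:\pi(\Omega_x)\ge2\beta\}$. The *candidates* at this node are

$$Z,\qquad A_1\cup Z,\qquad A_2\cup Z,\qquad\Omega\setminus H,\qquad\Omega\setminus\Omega_x\quad(x\in\Omega).$$

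For each candidate $Y$, create a child by multiplying $\pi$ by $1+\beta$ on $Y$ and normalizing. Stop at depth $\lceil2\beta^{-2}\log|\Omega|\rceil$. The running time is as claimed.

Fix $\pi^*$, and call a candidate $Y$ a *witness* if $\pi^*(Y)\ge\pi(Y)+\beta$. Moving to the child of a witness lowers the relative entropy $\mathrm{KL}(\pi^*\|\pi)$ by

$$\pi^*(Y)\log(1+\beta)-\log(1+\beta\pi(Y))\ge\pi^*(Y)\big(\beta-\beta^2/2\big)-\beta\pi(Y)\ge\beta^2/2.$$

The relative entropy is non-negative and starts at no more than $\log|\Omega|$. Following witnesses therefore leads to a node of the search tree that has none.

At that node, each $x\in H$ has $\pi^*(\Omega_x)>\pi(\Omega_x)-\beta\ge\beta$. Hence $\beta\pi^*(H)\le\chi(\pi^*)\le\beta^2$. Since $\Omega\setminus H$ is not a witness, $\pi(H)\le2\beta$. It follows that

$$\chi(\pi)=\sum_x\pi(x)\pi(\Omega_x)\le4\beta.$$

Lemma 3 now gives $\pi(Z)\le\gamma$ and $\pi(A_a\cup Z)\le\frac23+\gamma$. None of these three sets is a witness, and $\beta\le\gamma$, so the claim follows. ∎

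### A.5 Proof of Lemma 5

Budgets shrink by a factor $0.9$ at each level, so every path has at most $L$ internal nodes. In particular $|\mathcal R_v|\le(L+1)Nm$. We also have $(1+\gamma)^L\le1+\eta^2\le2$.

**(i)** The budgets of the leaves sum to at most $(1+\gamma)^LC$, which bounds $|S|$.

Let $S_v$ be the union of the leaf sets below $v$. Since $I_1$ and $I_2$ are disjoint,

$$|S_v\cap R|\ge|S_{v_1}\cap R\cap I_1|+|S_{v_2}\cap R\cap I_2|.$$

By (3) and induction, $|S_v\cap R|\ge s_v(R)-3\nu\sum_uk_u$ for all $R\in\mathcal R_v$, where $u$ ranges over the internal nodes of the subtree of $v$. On each level of that subtree, the budgets sum to at most $2k_v$. Hence $|S\cap R|\ge s_v(R)-e_v$, and (1) gives $V_n(S)\ge\widehat V_n$.

**(ii)** Let $O$ be optimal, and put $f_n=\psi_n(V_n(O))$. We build a plan together with sets $O_v\subseteq O$ of size $k_v$, starting from $O$ at the root.

*Choosing a separation.* Consider a node with $k=k_v>k_0$, and let $W_v=\sum_{n\in\mathcal N_v}f_n$. Say that $i\in O_v$ is *near* a zone $n\in\mathcal N_v$ if $|\{j\in O_v:j\preceq_ni\}|\le\delta k$. For near pairs with $f_n>0$, put

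$$u(n,i)=f_nV_{ni}/V_n(O),$$

and put $u(n,i)=0$ for all other pairs. These numbers sum to at most $W_v$. Call $i$ a *hub* if $\sum_nu(n,i)>W_v/(\gamma k)$. There are at most $\gamma k$ hubs.

Define a distribution $\pi^*$ as follows. A link to a non-hub gets mass $u(n,i)/(10W_v)$, read as $0$ if $W_v=0$. A link to a hub gets mass $0$. The remaining mass, which is at least $0.9$, is spread uniformly over the sites of $O_v$. By Lemma 2,

$$\chi(\pi^*)\le\frac{1.2}{k}+2\cdot\frac1{10}\cdot\delta k\cdot\frac1{10\gamma k}\le\beta^2.$$

Take the separation provided by Lemma 4. Let $O_{v_a}$ consist of $O_v\cap I_a$ together with all the hubs. Then $k_{v_1}+k_{v_2}\le(1+\gamma)k$. By (2) and $\gamma\le1/30$,

$$k_{v_a}\le\Big(\frac{2/3+2\gamma}{0.9}+\gamma\Big)k\le0.9k.$$

*Choosing the sketches.* At a leaf, let $s_v=\mathbf 1_{O_v}$. At an internal node, draw $M$ independent uniform samples from $O_v$. By Hoeffding's inequality and a union bound, some outcome satisfies

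$$\big|s_v(R)-|O_v\cap R|\big|\le\nu k_v\qquad\forall R\in\mathcal R_v.$$

We have $O_{v_a}\cap I_a=O_v\cap I_a$ and $k_v+k_{v_1}+k_{v_2}\le3k_v$, so (3) holds. We have thus built a plan.

*Lost facilities.* Say that zone $n$ *loses* $i$ at $v$ if $i$ is near $n$ at $v$, but $i\notin O_{v_a}$ for the child $v_a$ that receives $n$. Then $i$ is not a hub, and $(n,i)\in Z$ by (2). The pairs lost at $v$ therefore have total $u$-weight at most $10W_v\pi^*(Z)\le20\gamma W_v$.

Let $E_n$ be the set of all facilities that $n$ loses. On each level, the $W_v$ sum to at most $\mathrm{OPT}$. Hence

$$\sum_{n:f_n>0}f_n\frac{V_n(E_n)}{V_n(O)}\le20\gamma L\cdot\mathrm{OPT}=\eta^2\,\mathrm{OPT}.\tag{7}$$

*Certified attraction.* Fix a prefix $B$ of zone $n$. Let $v$ be the first node on the path of $n$ that is a leaf or has $|O_v\cap B|>\delta k_v$. At each earlier node $v'$, all of $O_{v'}\cap B$ is near $n$. Therefore $(O\setminus E_n)\cap B\subseteq O_v$.

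If $v$ is internal, then

$$s_v(B)-e_v\ge|O_v\cap B|-7L\nu k_v\ge(1-\eta)|O_v\cap B|.$$

If $v$ is a leaf, then $s_v(B)-e_v=|O_v\cap B|$. By (1), $\widehat V_n\ge(1-\eta)V_n(O\setminus E_n)$.

By (7), the zones with $V_n(E_n)>\eta V_n(O)$ contribute at most $\eta\,\mathrm{OPT}$ to $f(O)$. Every other zone has $\widehat V_n\ge(1-\eta)^2V_n(O)$, and so contributes at least $f_n$ to the score. ∎

### A.6 Proofs of Theorem 1 and Corollary 1

At each node, the number of choices is at most the length of the list times $(m+1)^{O(M+k_0)}$. The recursion has depth at most $L+1$, which gives the running time. Once the data of two siblings are fixed, their subtrees share no constraint and no zone. The procedure therefore finds a plan of maximum score.

By Lemma 5, this plan opens a set $S$ with $|S|\le(1+\eta^2)C$ and $f_{(1-\eta)^{-2}}(S)\ge(1-\eta)\mathrm{OPT}$. By Lemma 1, the trimmed set $S'$ satisfies

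$$\mathbb Ef_{(1-\eta)^{-3}}(S')\ge(1-\eta)^2\,\mathrm{OPT}.$$

Since $\eta=\epsilon/6$, we have $(1-\eta)^{-3}\le1+\epsilon$ and $(1-\eta)^2\ge1-\epsilon$. This proves the theorem.

Under elasticity at most $p$,

$$f(S)\ge(1+\epsilon')^{-p}f_{1+\epsilon'}(S)\ge(1-p\epsilon')f_{1+\epsilon'}(S).\tag{8}$$

The corollary follows by running the procedure with $\epsilon'=\epsilon/(2\lceil p\rceil)$. ∎

### A.7 Proof of Lemma 6

Let $G(S)=\sum_rw_r\phi(a_r(S))$, where the sum is over all requests, and let $\lambda=(1+\eta)/(1-\eta)$. We first show that

$$f(S)\le G(S)\le f_\lambda(S).$$

If $V_n(S)\in(\tau_{s-1},\tau_s]$, then $(1+\eta)V_n(S)\ge\tau_s$. The requests $(n,1),\dots,(n,s)$ then have $a_r(S)\ge1$, and their weights sum to $\psi_n(\tau_s)\ge\psi_n(V_n(S))$. Conversely, $\phi(a_{(n,s)}(S))>0$ implies $\tau_s<\lambda V_n(S)$. The weights of all such requests of zone $n$ sum to at most $\psi_n(\lambda V_n(S))$.

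Let $S_2$ be the set of randomly added sites, and let $W$ be the total weight of the non-ordinary requests. For such a request, $a_r(S_2)$ has mean $\bar a\ge4/\eta$ and variance at most $\bar a$. Chebyshev's inequality gives

$$\Pr[a_r(S_2)<1]\le\frac{\bar a}{(\bar a-1)^2}\le\eta.$$

Put $S^+=S\cup S_1\cup S_2$. We have $\lambda/(1-\eta)\le1+\epsilon$, $\ G\le m$, and $\mathbb E|S_1\cup S_2|\le2\eta^2m$. Lemma 1 therefore yields

$$\mathbb Ef_{1+\epsilon}(S')\ge\mathbb E\Big[G(S^+)-\frac m{\eta C}(|S^+|-C)_+\Big]\ge\Phi(S)+(1-\eta)W-2\rho\eta m.$$

Finally, an optimal $O$ satisfies $\max\Phi\ge\Phi(O\cap X)\ge G(O)-W\ge\mathrm{OPT}-W$. Since $\eta W\le\rho\eta m$, the claim follows. ∎

### A.8 Proof of Lemma 7

Start with $X$ and all the zones at the root. A node with $1<|X_v|<\Gamma$ is split into two nearly equal halves, and its zones are passed to either child.

At a node with $|X_v|\ge\Gamma$, call a layer *live* if its zone has reached $v$ and $\Gamma|B_b|\le|X_v|$. Give each site of $X_v$ the weight $9\Lambda$. For $i\in X_v$, give the link $(n,i)$ the total weight of the live layers of $n$ that contain $i$. All other objects get weight $0$. Apply Lemma 3, and split the sites and zones of $v$ according to the resulting separation.

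*Balance.* By (4), every degree is at most $\Lambda$, and the total weight is at most $10\Lambda|X_v|$. If $i\in B_b$, then every $j\in X$ that the zone ranks before $i$ also lies in $B_b$. By Lemma 2, the conflict weight satisfies

$$\chi_v\le99\Lambda^2|X_v|+2\Lambda\sum_{b\text{ live}}\omega_b\,|B_b\cap X_v|\,|B_b|\le\frac{101\Lambda^2|X_v|^2}\Gamma.\tag{9}$$

Hence $\pi(Z)\le c\sqrt{\chi_v}\le\Lambda|X_v|$. By (2), each child receives at most $\frac19\big(\frac{20}3+1\big)|X_v|\le\frac89|X_v|$ sites. This proves part 1. It also shows that every path has at most $L$ internal nodes.

*Loss.* Suppose that $i\in B_b\setminus B'_b$. Then $i$ was separated from the zone of $b$ at a node where $b$ was live, and the corresponding link lay in $Z$. The total loss is thus at most $c\sum_v\sqrt{\chi_v}$. Here and below, sums are over the nodes with $|X_v|\ge\Gamma$.

Node sizes decrease geometrically along every path. Hence $\sum_{v:\,i\in X_v}1/|X_v|\le9/\Gamma$ for each site $i$. Summing over $i$ shows that there are at most $9m/\Gamma$ such nodes. Similarly, $\sum_{v:\,b\text{ live}}1/|X_v|\le9/(\Gamma|B_b|)$ for each layer $b$. The first inequality of (9), together with (4), gives

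$$\sum_v\frac{\chi_v}{|X_v|}\le\frac{(891+18)\Lambda^2m}\Gamma.$$

Since $\sum_v|X_v|\le Lm$, the Cauchy–Schwarz inequality yields

$$c\sum_v\sqrt{\chi_v}\le31c\Lambda m\sqrt{L/\Gamma}=\Lambda\zeta m=\eta^2m.\qquad∎$$

### A.9 Proof of Lemma 8

By (6), $\sum_T\omega_T|T|\le2\Lambda m$. We bound the error separately for three kinds of tests.

*Selected tests.* Each has error at most $\zeta|T|$, so together they contribute at most $2\Lambda\zeta m$.

*Blocked tests.* Every site of a blocked test has $D$ selected tests on its path from the root. The number of such sites is at most $D^{-1}\sum_{T\text{ selected}}|X_{\mathrm{home}(T)}|$. By (6), its expectation is at most $10t\Gamma\Lambda m/(\zeta^2D)=\zeta m$. A blocked test has error at most $|T|$, so these tests contribute at most $2\Lambda\zeta m$ in expectation.

*The remaining tests.* Let $e_T=(y(T)-|O\cap T|)/|T|$, evaluated just before $T$ is scanned. An update at $T$ lowers $\|y-\mathbf 1_O\|_2^2$ by at least $|T|(e_T^2-\zeta^2)$. This squared norm is at most $m$ at the start. Therefore

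$$\mathbb E\sum_{T\text{ selected}}|T|e_T^2\le m+\zeta^2\,\mathbb E\sum_{T\text{ selected}}|T|\le3\Lambda m.$$

Let $\mathcal U$ be the set of unblocked tests with $\omega_T<\zeta^2$. It contains every test that is neither blocked nor selected. Both $e_T$ and the event $T\in\mathcal U$ are determined before the coin for $T$ is tossed. Hence

$$\mathbb E\sum_{T\in\mathcal U}\omega_T|T|e_T^2=\zeta^2\,\mathbb E\sum_{T\in\mathcal U\text{ selected}}|T|e_T^2\le3\Lambda\zeta^2m.$$

By the Cauchy–Schwarz inequality, $\mathbb E\sum_{T\in\mathcal U}\omega_T|T||e_T|\le\sqrt6\,\Lambda\zeta m$.

The three contributions sum to at most $7\Lambda\zeta m=7\eta^2m$. ∎

### A.10 Proofs of Theorem 2 and Corollary 2

There are polynomially many requests, layers and tests, and each node has $m^{\mathrm{poly}(\rho/\epsilon)}$ states. Each prediction results from at most $D$ updates, so it has polynomial bit length. This gives the running time. Let $\mathrm{LP}^*$ be the optimal value of (LP).

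*The value of the program is large.* Let $O$ maximize $\Phi$. Consider the feasible solution that puts all its mass on the labels of Lemma 8 and on the bits $\mathbf 1_O$. Then $\bar x_P=|O\cap P|$ for every piece. Let $\mathrm{err}^Q_b$ and $\mathrm{err}^P_b$ be the total absolute prediction errors of the groups and of the pieces of $b$. We have

$$\big|\hat z_b-|O\cap B_b|\big|\le|B_b\setminus B'_b|+\mathrm{err}^Q_b,\qquad\mathrm{pen}_b\le\mathrm{err}^Q_b+2\,\mathrm{err}^P_b.$$

By (5) and Lemmas 7 and 8,

$$\mathbb E\,\mathrm{LP}^*\ge\max\Phi-\frac\rho\eta(\eta^2m+14\eta^2m)=\max\Phi-15\rho\eta m.$$

*Rounding loses little.* Fix the selected tests and a layer $b$, and condition on the states of all nodes in the skeleton of $b$. A piece whose home is a marked leaf has $|S\cap P|=\bar x_P$.

Any other nonempty piece, with home $u$, lies below the unique child of $u$ that is outside the skeleton. These subtrees are conditionally independent, and the law of each depends only on $\sigma_u$. The variables $|S\cap P|-\bar x_P$ are therefore conditionally independent with mean zero.

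Such a piece is a run of unmarked elements, so $|P|\le|B_b|/t$. The sum of these variables thus has conditional variance at most $|B_b|^2/t=\zeta^2|B_b|^2$. By the triangle inequality,

$$\mathbb E\big||S\cap B_b|-\hat z_b\big|\le|B_b\setminus B'_b|+\zeta|B_b|+\mathbb E\,\mathrm{pen}_b.$$

Using (4), (5) and Lemma 7, we obtain $\mathbb E\,\Phi(S)\ge\mathrm{LP}^*-2\rho\eta m$.

Combining the two bounds with Lemma 6, the output $S'$ satisfies

$$\mathbb Ef_{1+\epsilon}(S')\ge\mathrm{OPT}-20\rho\eta m\ge\mathrm{OPT}-\epsilon f([m]).$$

This proves the theorem.

For the corollary, let $S$ be a uniformly random $C$-subset of $[m]$. The ratio $V_n(S)/V_n([m])$ has mean $C/m\ge1/\rho$. Elasticity and Jensen's inequality give

$$\mathrm{OPT}\ge\mathbb Ef(S)\ge\rho^{-p}f([m]).$$

Now apply the theorem with a rational $\epsilon'\le\epsilon/(p+\rho^p)$, and use (8). ∎

### A.11 Proof of Theorem 3

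Given a graph on $[m]$, we create a site for each vertex and a zone for each edge. In $\mathbb R^3$ we use the classical moment curve, placing site $i$ at $(i,i^2,i^3)$. For an edge $n=\{i,j\}$, put $s=i+j$ and

$$P(x)=(x-i)^2(x-j)^2\big((x+s)^2+1+2s^2-2ij\big).$$

The coefficients of $x^6$, $x^5$ and $x^4$ are $1$, $0$ and $1$. Hence $P(x)=\|(x,x^2,x^3)-y_n\|^2-r_n^2$ for a rational point $y_n$ and a radius $r_n$, both of polynomial magnitude. Place the zone at $y_n$. Sites $i$ and $j$ are at distance $r_n$ from it. Every other site has $P\ge1$, so it is farther by at least $1/(2r_n+1)$. For the network version, subdivide each edge by its zone, use unit lengths, and take $r_n=1$.

For a constant $\xi\ge1$, let $v_{ni}=\log\xi-\theta(d(n,i)-r_n)$. A polynomially large $\theta$ gives attraction $\xi$ to the two endpoints and at most $\xi m^{-5}$ to every other site. These small values may be rounded down to rationals.

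Let $\psi$ be the common function $\psi_n$. It satisfies $\psi(x)\le\min\{1,x\}$, and its elasticity is $O(\log m)$ in both parts of the theorem. Since $N\le m^2$,

$$f(S)=\psi(\xi)\,\mathrm{cut}(S)+\psi(2\xi)\,e(S)+o(1),$$

where $\mathrm{cut}(S)$ and $e(S)$ count the edges with one and with two endpoints in $S$.

*Part 1.* Max-Cut on cubic graphs is APX-hard (Berman and Karpinski, 1999). Take two disjoint copies of a cubic graph, so that some maximum cut is a bisection, and put $C=m/2$. Choose an integer $\xi$ with $\psi(\xi)\ge3/4$. By monotonicity we may assume $|S|=C$. Then $2e(S)+\mathrm{cut}(S)=3C$, and

$$f(S)=\tfrac32C\,\psi(2\xi)+\big(\psi(\xi)-\tfrac12\psi(2\xi)\big)\mathrm{cut}(S)+o(1).$$

The coefficient of $\mathrm{cut}(S)$ is at least $1/4$. Moreover $\mathrm{OPT}\le N$, and the maximum cut has at least $N/2$ edges. A $(1-\epsilon_0)$-approximation therefore yields a $(1-8\epsilon_0-o(1))$-approximate maximum cut.

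*Part 2.* Take $\xi=1$ and $g(t)=1/(1+e^{-a(t-\log3)})$ with $a=\lceil10\log m\rceil$. Then $\psi(2)=1/3$ and $\psi(1)\le(2/3)^a\le m^{-4}$, so $f(S)=e(S)/3+o(1)$. This is Densest $k$-Subgraph with $k=C$. Under ETH, that problem has no polynomial-time $m^{-1/(\log\log m)^{c'}}$-approximation for some constant $c'$ (Manurangsi, 2017). Any $c_0>c'$ absorbs the $o(1)$ term. ∎

## B Separators for Weighted Routes

We prove Lemma 3. For a vertex, an edge or a vertex set of the host graph, let $w(\cdot)$ be the total weight of the routes that meet it (for an edge, that use it). Write $\chi=\chi(\pi)$.

### B.1 Contracting Shared Stretches

We first partition the host graph into connected sets $Q$ with

$$\sum_Qw(Q)^2\le196\chi.\tag{10}$$

At a vertex $u$, classify the routes passing through $u$ by the pair of edges that they use there. Routes ending at $u$ belong to no class. If there is a class, fix a heaviest one, and call its routes and its two edges *dominant at $u$*. Let $s(u)$ be the weight of the routes that meet $u$ and are not dominant there.

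The ordered pairs of routes at $u$ that share no class have weight at least $w(u)s(u)$. For each such pair, $u$ is an end of the path in which the two routes intersect. Therefore

$$\sum_uw(u)s(u)\le2\chi.\tag{11}$$

The edges that are dominant at both ends split the vertex set into disjoint paths and cycles, where a path may be a single vertex. For a segment $Q$ of such a path or cycle, let $s(Q)=\sum_{u\in Q}s(u)$, and let $t(Q)$ be the weight of the routes that are dominant at every vertex of $Q$. A route that meets $Q$ and is dominant wherever it does so runs along all of $Q$. Hence $w(Q)\le t(Q)+s(Q)$.

Traverse each path or cycle, and *close* the current segment as soon as $s(Q)\ge t(Q)$.

*Closed segments.* Let $\Sigma=\sum_{u\in Q}w(u)s(u)$. If $Q$ is a single vertex, then $w(Q)^2\le2\Sigma$. Otherwise, let $u$ be its last vertex and let $t'=t(Q\setminus\{u\})$. Since $s(Q\setminus\{u\})<t'$, we have $w(Q)\le2t'+s(u)$. Also $s(Q)\ge t(Q)\ge t'-s(u)$, so $s(Q)\ge t'/2$. Every vertex of $Q$ has $w\ge t'$. Thus $\Sigma\ge\max\{t'^2/2,\ s(u)^2\}$, and $w(Q)^2\le18\Sigma$. By (11), closed segments contribute at most $36\chi$ to (10).

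*Unclosed segments.* Such a segment is the last on its path or cycle. It has $t(Q)>0$ and $w(Q)\le2t(Q)$.

On a cycle, $Q$ is not the whole cycle, since no route contains a cycle. The routes counted by $t(Q)$ therefore continue into the first segment $Q_1$, which is closed. So $w(Q)\le2w(Q_1)$, and these segments contribute at most $144\chi$.

On a path, the routes counted by $t(Q)$ leave the last vertex by an edge $e$ that is not dominant at its other end $u$. We charge $Q$ to $e$, noting that $w(Q)\le2w(e)$. No edge is charged twice. The edges that are not dominant at $u$ satisfy $\sum_ew(e)^2\le2s(u)^2$. By (11), these segments contribute at most $16\chi$. This proves (10).

Contract the segments. The resulting graph $G'$ is $K_h$-minor-free, and its vertex costs $w$ satisfy $\|w\|_2\le14\sqrt\chi$. Place the weight of each route on one of its vertices in $G'$. This defines a mass $\mu$ of total $\Pi=\pi(\Omega)$.

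### B.2 Separating the Contracted Graph

It suffices to delete vertices of total cost $O_h(\|w\|_2)$ so that every remaining component has mass at most $2\Pi/3$. The components can then be grouped greedily into two sides, each of mass at most $2\Pi/3$. The routes that meet deleted vertices form $Z$, and every other route lies within one side.

For planar graphs, this is the theorem of Djidjev (2000). In general, we follow Feige et al. (2008), with the random embedding argument of Korhonen and Lokshtanov (2024). We use one known result.

**Fact** (Klein et al., 1993; Rabinovich, 2008). *There is a constant $\kappa=\kappa(h)\ge1$ with the following property. Given a shortest-path metric $d$ on a connected $K_h$-minor-free graph and a distribution on its vertices, one can find in expected polynomial time a 1-Lipschitz real function $\varphi$ with $\mathbb E|\varphi(x)-\varphi(y)|\ge\mathbb E\,d(x,y)/\kappa$, where $x$ and $y$ are independent samples.*

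Let $Y$ be a component of mass greater than $2\Pi/3$, and draw $x,y$ independently from $\bar\mu=\mu/\mu(Y)$ on $Y$. For vertex lengths $\ell\ge0$, let $d^+_\ell(x,y)$ be the least length of an $x$–$y$ path in $Y$, endpoints included. Solve the linear program

$$\lambda=\min\Big\{\sum_uw(u)\ell_u:\ \mathbb E\,d^+_\ell(x,y)\ge1\Big\}.$$

*We claim that $\lambda\le2h^2\|w\|_2$.* Suppose not. By duality, there is a random path joining $x$ and $y$ that contains each vertex $u$ with probability at most $w(u)/\lambda$.

Replace every edge of $K_h$ by a path of three edges. Map the vertices of this graph independently according to $\bar\mu$, and route its edges by conditionally independent random paths. Two edges with no common endpoint receive independent paths, which meet with probability at most $\|w\|_2^2/\lambda^2$. There are fewer than $2h^2$ edges, so in some outcome no such pair meets.

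In that outcome, take the union of the paths incident with each original vertex of $K_h$. These $h$ sets are connected and pairwise disjoint. Each middle path joins two of them, and avoids the other sets and all other middle paths. This gives a $K_h$ minor, a contradiction.

*Rounding.* Give each edge $uv$ the length $(\ell_u+\ell_v)/2$. The resulting metric $d$ satisfies $\mathbb E\,d(x,y)+\mathbb E\,\ell_x\ge1$. Take $\varphi$ from the Fact, and give each vertex $u$ the closed interval of length $\ell_u$ centered at $\varphi(u)$. Adjacent vertices have intersecting intervals.

For a real $\tau$, let $Z_\tau$ be the set of vertices whose intervals contain $\tau$. It separates the vertices whose intervals lie below $\tau$ from those whose intervals lie above. Let $A_\tau$ be the one of these two sets with smaller mass. Then $\int w(Z_\tau)\,d\tau=\lambda$, where $w(Z_\tau)$ now denotes the sum of the vertex costs, and

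$$\int\bar\mu(A_\tau\cup Z_\tau)\,d\tau\ge\max\Big\{\mathbb E\,\ell_x,\ \tfrac12\mathbb E|\varphi(x)-\varphi(y)|\Big\}\ge\frac1{4\kappa}.$$

Scanning the thresholds, we find a $\tau$ with $\mu(A_\tau\cup Z_\tau)>0$ and

$$w(Z_\tau)\le4\kappa\lambda\,\bar\mu(A_\tau\cup Z_\tau)\le12\kappa h^2\|w\|_2\,\frac{\mu(A_\tau\cup Z_\tau)}\Pi.$$

Since $Y$ is connected, $Z_\tau$ is nonempty. Delete it, and repeat while some component has mass greater than $2\Pi/3$.

Because $\mu(A_\tau)\le\Pi/2$, the next such component avoids $A_\tau\cup Z_\tau$. These sets are therefore disjoint across iterations. The total deleted cost is at most $12\kappa h^2\|w\|_2\le168\kappa h^2\sqrt\chi$. Lemma 3 follows with $c=\lceil168\kappa h^2\rceil$. ∎
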